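# The price of non-uniform sampling in nuclear-norm one-bit matrix completion

Claude

*Autonomous unpublished manuscript*

**Résumé.** La borne connue pour l'estimateur pénalisé par la norme nucléaire, en complétion de matrice binaire, contient un facteur $\mu^2\nu$ qui mesure la non-uniformité de l'échantillonnage. Dans le régime précisé ci-dessous, nous construisons un exemple où aucun réglage de la pénalité ne fait disparaître ce facteur.

**Mots-clés.** Complétion de matrice, borne inférieure, échantillonnage non uniforme.

**Abstract.** Salmon, Lafond, Klopp and Moulines bound the Kullback-Leibler error of nuclear-norm penalized one-bit matrix completion by a multiple of $\mu^2\nu\,rm\log(m)/n$, for an $m\times m$ matrix of rank $r$ and $n\le m^2$ observations. Here $\mu$ and $\nu$ measure the non-uniformity of the sampling. We construct an example in which the error is at least of order $\min(\mu^2\nu\,rm/n,\ \log^{-4}m)$, simultaneously for all values of the regularization parameter. It applies to smooth, non-affine, log-concave links when $m\log^5m\le n\le m^{4/3}$, $\mu$ exceeds a constant, and $\nu$ exceeds a threshold that is subpolynomial in $n/m$. Thus oversampling a few rows and columns can hold the error at order $\log^{-4}m$ until $n=m^{4/3}$, even for a constant matrix with a fixed share of the observations drawn uniformly. An upper bound shows that the exponent $4/3$ is sharp.

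**Keywords.** Matrix completion, lower bounds, non-uniform sampling, nuclear norm.

## 1 Introduction

In a music recommendation service, a few listeners rate far more tracks than the others, and a few tracks collect far more ratings. Suppose that a fixed share of the ratings is nevertheless collected uniformly at random, and that this share alone would suffice to recover the matrix of preferences. Can the remaining ratings, which follow the same model, do harm? We show that for the nuclear-norm penalized estimator they can, however it is tuned.

One-bit matrix completion was introduced by Davenport *et al.* [5] under uniform sampling, and Cai and Zhou [4] treated non-uniform sampling with the max-norm. Salmon *et al.* [13] obtained a fast rate, adaptive to the rank, under the sampling assumptions of Klopp [7]. The proof appears in [8]. Their bound contains a factor $\mu^2\nu$, where $\mu$ controls the least sampled entry and $\nu$ the most sampled row or column. The recent logarithm-free bounds of Liu and Weng [11], for real-valued observations, also contain $\mu^2$ and depend on $\nu$. The minimax lower bounds of [8, 1] have order $rm/n$. They leave open whether $\mu^2\nu$ comes from the proof, from the prescribed regularization parameter, or from the estimator itself.

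The closest earlier example is due to Salakhutdinov and Srebro [12]. They observed that one nuclear-norm budget cannot suit two blocks sampled at different densities, and argued that $m^{4/3}$ observations may be needed. Upper bounds for arbitrary distributions are given in [6, 14]. These works weight the error by the sampling distribution. The overfitted block of [12] is a polynomially small part of the matrix, so it contributes little to the unweighted loss of [13]. For sparse regression, Zhang *et al.* [16] construct designs that defeat every regularization parameter. Bellec [3] gives general lower bounds based on overfitting for small penalties and shrinkage for large ones, and we use this dichotomy too.

We prove that the factor $\mu^2\nu$ belongs to the estimator, in the range given in the abstract. The main step is to carry the overfitting of a few rows and columns into the rest of the matrix. It rests on three observations.

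- On heavily sampled rows and columns, the estimator nearly interpolates the entrywise maximum likelihood estimates. With one-bit data, their bias depends on how often the entry is sampled. The sampling distribution can therefore write a chosen sign pattern there.
- The nuclear norm copies a transform of this pattern onto a sparse set of entries in ordinary rows and columns.
- If this set is an expander and is itself sampled, the estimator must cancel the copy. Doing so creates an error of constant size over a whole block of ordinary rows and columns.

### 1.1 Notations

We write $\|A\|_*$, $\|A\|_F$ and $\|A\|$ for the nuclear, Frobenius and operator norms, $\|A\|_\infty$ for the largest absolute entry, and $\langle A|B\rangle=\operatorname{tr}(A^\top B)$. A *cell* is an element of $[m]^2$ and a *line* is a row or a column. The all-ones vector is $\mathbf 1$. A sign vector is *balanced* if its entries sum to zero. For $P,Q\in(0,1)^{m\times m}$,
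$$KL(P,Q)=\frac1{m^2}\sum_{k,l}\Big[P_{k,l}\log\frac{P_{k,l}}{Q_{k,l}}+(1-P_{k,l})\log\frac{1-P_{k,l}}{1-Q_{k,l}}\Big].$$

### 1.2 Model Specification

Let $X^*\in\mathbb R^{m\times m}$. The cells $\omega_1,\dots,\omega_n$ are i.i.d. with law $\Pi=(\pi_{k,l})$. Given the cells, the labels $Y_i\in\{-1,1\}$ are independent and $\mathbb P(Y_i=1)=f(X^*_{\omega_i})$.

**Assumption 1.** $\|X^*\|_\infty\le\gamma$ for a known $\gamma>0$.

Throughout, $f:[-\gamma,\gamma]\to(0,1)$ is $C^2$ and not affine, $f'>0$, and $\log f$ and $\log(1-f)$ are concave. The logistic and probit links qualify for every $\gamma$.

Put $\ell(1,x)=-\log f(x)$ and $\ell(-1,x)=-\log(1-f(x))$. Call $X$ *feasible* if $\|X\|_\infty\le\gamma$. The estimator of [13] is
$$\hat X_\lambda\in\operatorname*{arg\,min}_{\|X\|_\infty\le\gamma}\ \frac1n\sum_{i=1}^n\ell(Y_i,X_{\omega_i})+\lambda\|X\|_* .\tag{1}$$

## 2 Main results

The sampling assumptions are those of [13].

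**Assumption 2.** $\pi_{k,l}\ge 1/(\mu m^2)$ for every cell.

**Assumption 3.** Every line has probability at most $\nu/m$ under $\Pi$.

Let $\operatorname{rank}X^*\le r$ and $m\log m\le n\le m^2$. Under Assumptions 1–3, Theorem 1 of [13] and [8] gives, for a prescribed $\lambda$ and with probability at least $1-3/(2m)$,
$$KL\big(f(X^*),f(\hat X_\lambda)\big)\le C_{f,\gamma}\,\mu^2\nu\,\frac{rm\log m}{n}.\tag{2}$$

**Theorem 1.** *There are $c_0,C_0>0$, depending only on $f$ and $\gamma$, with the following property. Let $m\ge C_0$, $1\le r\le m$ and*
$$m\log^5m\le n\le m^{4/3},\qquad \mu\ge C_0,\qquad \nu\ge\exp\big(C_0\sqrt{\log(n/m)}\big).$$
*There exist $X^*$ of rank at most $r$ and $\Pi$ satisfying Assumptions 1–3 such that, with probability at least $1-1/m$, for all $\lambda>0$ and all minimizers in (1),*
$$KL\big(f(X^*),f(\hat X_\lambda)\big)\ge c_0\min\Big(\mu^2\nu\,\frac{rm}{n},\ \frac1{\log^4m}\Big).$$
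*For $r=1$, the matrix $X^*$ is constant.*

The theorem covers cross-validation, and even a choice of $\lambda$ made with knowledge of $X^*$. When the first term is the minimum, it matches (2) up to one factor $\log m$.

The obstruction is not information-theoretic. Feasible matrices of rank at most $r$ have an entrywise $1/n$-net of log-cardinality $O(rm\log n)$. By the standard bound for a finite class, least squares over this net estimates $f(X^*)$ with squared $L^2(\Pi)$ error $O(rm\log(n)/n)$. Its $KL$ error is therefore $O(\mu rm\log(n)/n)$, whatever the value of $\nu$.

Our second result limits what any such example can do.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $m\ge2$, and $\operatorname{rank}X^*\le r$ with $1\le r\le m$. Let $\nu_1\ge1$ be such that either $\nu_1\ge(m/r)^{1/3}$, or every column has probability at most $\nu_1/m$. Put $\zeta=\nu_1rm\log(m)/n$ and $\lambda=\zeta^{1/4}/(m\sqrt r)$. With probability at least $1-1/m$,*
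$$KL\big(f(X^*),f(\hat X_\lambda)\big)\le C_{f,\gamma}\big(\mu\,\zeta^{1/4}+1/\nu_1\big).$$

Taking $\nu=m$ in Theorem 1 and $\nu_1=(m/r)^{1/3}$ in Theorem 2 gives the cost of dropping Assumption 3.

**Corollary 1.** *Fix $r$ and $\mu\ge C_0$, let $m\to\infty$, and impose only Assumptions 1 and 2. For $m\log^5m\le n\le m^{4/3}$, there is an instance whose error is at least $c_0\log^{-4}m$ for every $\lambda$. For $n\ge m^{4/3}\log^{18}m$, one choice of $\lambda$ gives error $o(\log^{-4}m)$ on every instance. Both statements hold with probability at least $1-1/m$.*

Theorem 2 also explains why our example has both heavy rows and heavy columns. If the column marginals are uniform, a suitable $\nu_1$ gives error $O(\mu(rm\log(m)/n)^{1/5})$, however unequal the rows are.

We do not settle the case of bounded $\nu$, the exact rate for $n>m^{4/3}$, or the dependence on $\gamma$.

## 3 Preliminaries

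Put $D=n/m$, $\rho=n\lambda$, $\hat X=\hat X_\lambda$ and $\Delta=\hat X-X^*$. We multiply the objective in (1) by $n$. By Pinsker's inequality, the error is at least a constant times $\|\Delta\|_F^2/m^2$.

The example uses constants chosen in the order
$$\kappa,\quad t,\quad \theta,\quad h_*,\quad h_0,\quad c_1,\quad C_0.$$
The constants $\kappa,\theta,c_1$ are small and the others are large. We write $C_\circ$ for numerical constants and $c,C$ for constants depending only on $f,\gamma,t$. Constants $c',C'$ may depend on everything in the list except $C_0$. Terms $o(1)$ refer to $m\to\infty$, and "w.h.p." means with probability $1-O(m^{-5})$.

A *Poisson sample* with intensities $(\tau_\omega)$ has independent $\mathrm{Poisson}(\tau_\omega)$ numbers of observations in the cells. If $\sum\tau_\omega=n$, conditioning on the total count being $n$ gives our model with $\Pi=\tau/n$. This event has probability at least $1/(3\sqrt n)$. It therefore suffices to prove Theorem 1 for a Poisson sample, on the intersection of $O(\log m)$ events that hold w.h.p. None of these events will depend on $\lambda$.

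### 3.1 Matrix inequalities

If the submatrices $X_j$ of $X$ have disjoint row sets and disjoint column sets, the pinching inequality states that
$$\textstyle\sum_j\|X_j\|_*\le\|X\|_*.\tag{3}$$
We always have $\|UV^\top\|_*\le\|U\|_F\|V\|_F$. The singular value decomposition gives a factorization
$$X=UV^\top,\qquad \|U\|_F^2=\|V\|_F^2=\|X\|_*,\qquad UU^\top=(XX^\top)^{1/2}.\tag{4}$$

**Lemma 1.** *If $\|W\|\le1$ and $\mathcal G=\|X\|_*-\langle W|X\rangle$, then $\|X-WX^\top W\|_*\le\sqrt{8\mathcal G\|X\|_*}$.*

*Proof.* With (4), both $\|U-WV\|_F^2$ and $\|V-W^\top U\|_F^2$ are at most $2\mathcal G$. Now use
$$X-WX^\top W=(U-WV)V^\top+WV(V-W^\top U)^\top.\qquad\square$$

We use the following consequence of the moment bound for bounded entries in [9, Theorem 4.9]. Let $N$ have dimensions at most $m$ and independent centered entries bounded by $b$. Let $\sigma_1^2$ and $\sigma_2^2$ be the largest row and column sums of their variances. For each $\eta>0$, with probability at least $1-m^{-10}$,
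$$\|N\|\le(1+\eta)(\sigma_1+\sigma_2)+C_\eta\, b\sqrt{\log m}.\tag{5}$$

### 3.2 Uniform deviations

Let $E_\omega$ be the canonical matrix of the cell $\omega$, and let $\epsilon_i$ be independent random signs.

**Lemma 2.** *Let $\varphi(y,x)$ be Lipschitz in $x\in[-\gamma,\gamma]$.*

*(a) Take $n'\le2n$ i.i.d. observations and a set $\mathcal A$ of cells. Put $\varsigma=\m\mathbb E\|\sum_{\omega_i\in\mathcal A}\epsilon_iE_{\omega_i}\|$. With probability at least $1-m^{-5}$, for all feasible $X$,*
$$\Big|\sum_{\omega_i\in\mathcal A}\varphi(Y_i,X_{\omega_i})-\mathbb E\sum_{\omega_i\in\mathcal A}\varphi(Y_i,X_{\omega_i})\Big|\le C_\varphi\big(\varsigma\|X\|_*+\sqrt{n\log m}\big).$$

*(b) Take a Poisson sample with bounded cell intensities and total intensity in $[\log^2m,n]$. Suppose that its line intensities are at most $\Lambda$, where $\Lambda\ge\log^3m$. W.h.p., the same bound holds with $\sqrt\Lambda$ in place of $\varsigma$, and the gradient at $X^*$ of the loss of this sample has operator norm at most $C\sqrt\Lambda$.*

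*Proof.* (a) Apply symmetrization and contraction [10] to $\varphi(y,x)-\varphi(y,0)$. The expected supremum over $\|X\|_*\le2^j$ is then at most $C_\varphi(2^j\varsigma+\sqrt n)$. Conclude with the bounded differences inequality, a union bound over $O(\log m)$ values of $j\ge0$, and $\varsigma\le\sqrt{2n}$.

(b) A cell count exceeds $\log m$ with probability smaller than any power of $1/m$. Setting such entries to zero preserves centering, both for the gradient and for $\sum\epsilon_iE_{\omega_i}$. So (5) bounds their norms by $C(\sqrt\Lambda+\log^{3/2}m)$, w.h.p. and in expectation.

Let $\bar n$ be the total intensity. W.h.p. the count $n'$ satisfies $n'\le2\bar n$ and $|n'-\bar n|\le C\sqrt{n\log m}$. Apply (a) conditionally on $n'$. Since $\varsigma$ increases with $n'$, it is at most twice the corresponding expectation for the Poisson sample with quadrupled intensities. Thus $\varsigma\le C\sqrt\Lambda$. $\square$

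### 3.3 The bias of a single cell

As $f''\ne0$ on some interval, we can fix $x^*\in(-\gamma,\gamma)$ with
$$x^*\neq0,\qquad f''(x^*)\ne0,\qquad \gamma(2f(x^*)-1)\ne x^*.\tag{6}$$

Consider a cell with $k\ge1$ observations, a fraction $\hat p$ of which are positive. Its loss is minimized on $[-\gamma,\gamma]$ at $y=\psi(\hat p)$, where $\psi$ is $f^{-1}$ extended by constants. As a function of $f(x)$, this loss is strongly convex with modulus at least $4$. Hence
$$\text{loss at }x\ \ge\ \text{loss at }y+c(x-y)^2.\tag{7}$$

Suppose that the true value is $x^*$, and put $p=f(x^*)$. The function $\psi$ is bounded and twice differentiable at $p$. A Taylor expansion gives
$$k(\mathbb Ey-x^*)\to b^*:=\tfrac12\psi''(p)p(1-p)\ne0 .$$
Let $y_\tau$ be the mean of $y$ when $k\sim\mathrm{Poisson}(\tau)$ is conditioned to be positive. Then $\tau(y_\tau-x^*)\to b^*$ as $\tau\to\infty$.

To *load* a matrix $\mathsf M$ with entries in $\{0,\pm1\}$ is to put intensity $2t$ on its $+1$ cells and intensity $t$ on its $-1$ cells. Let $\bar x$ be the average of $y_{2t}$ and $y_t$ with weights proportional to $1-\exp(-2t)$ and $1-\exp(-t)$. The *residual matrix* $R$ of this sample equals $y-\bar x$ on observed cells and $0$ elsewhere. Its entries are independent and bounded by $2\gamma$. The choice of $\bar x$ gives
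$$\mathbb ER=\beta\,\mathsf M,\qquad t\beta\to-b^*/4\quad(t\to\infty).\tag{8}$$

Let $v$ be the average of the second moments of $R$ on a $+1$ cell and on a $-1$ cell. Then $\beta^2\le v\le4\gamma^2$. We take $t\ge1$ so large that $0<4|\beta|<\gamma-|x^*|$.

## 4 The example

Put $\varepsilon=\mu^2\nu r/D$. We may assume that $\varepsilon\le\log^{-4}m$. Indeed, decreasing $r,\mu,\nu$ only shrinks the class of instances, and their smallest allowed values give $\varepsilon\le D^{-4/5}\le\log^{-4}m$. A larger $\varepsilon$ can therefore be reduced to $[\frac12\log^{-4}m,\log^{-4}m]$. It remains to prove
$$\|\Delta\|_F\ge c'\sqrt\varepsilon\,m\quad\text{for all }\rho>0.\tag{9}$$

### 4.1 A gadget

Let $q$ be the largest power of two not exceeding $D$. Let $h\ge 2/\kappa$ and $1/\kappa$ be powers of two, and let $g$ be an integer. Put
$$s=gq,\qquad d=hq,\qquad e=q/h.$$
We assume that $g\ge q\log m$, $e\ge\log^4m$ and $2hs\le m$.

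Let $\mathbb A$ and $\mathbb B$ be vector spaces over $\mathbb F_2$ of cardinalities $\kappa h$ and $e/\kappa$. We index $s\times s$ matrices by $[g]\times\mathbb A\times\mathbb B$, and view them as $g\times g$ arrays of $q\times q$ *tiles*. Let $T_b$ be the permutation matrix of translation by $b\in\mathbb B$. The next lemma uses the standard analysis of a random graph lift through characters.

**Lemma 3.** *For large $m$ there is $\Gamma\in\{0,1\}^{s\times s}$ with the following properties.*

1. *Each tile is zero or of the form $E_{\alpha,\alpha'}\otimes T_b$, with $\alpha,\alpha'\in\mathbb A$.*
2. *Each row and each column of tiles has between $\frac34\kappa q$ and $\frac54\kappa q$ nonzero tiles. Each line of $\Gamma$ has at most $3e$ ones.*
3. *The matrix $\Gamma_0=\Gamma-(e/s)\mathbf 1\mathbf 1^\top$ satisfies $\|\Gamma_0\|\le C_\circ\sqrt e$.*

*Proof.* Independently for each tile, draw $\alpha,\alpha',b$ uniformly and keep the tile with probability $p_1=\kappa q/g$. Property 2 follows from Chernoff bounds.

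Let $G$ be the matrix indexed by $[g]\times\mathbb A$ that records all the pairs $(\alpha,\alpha')$, kept or not. W.h.p. its line sums are at most $2g/(\kappa h)$, and the matrix Bernstein inequality [15] gives
$$p_1\|G-\mathbb EG\|\le C_\circ p_1\sqrt{g\log m/(\kappa h)}\le C_\circ\sqrt e.$$

Fix such a $G$. The characters $\chi$ of $\mathbb B$ split $\Gamma_0$ into diagonal blocks. The block of $\chi$ has entry $\chi(b)$ at each kept position of $G$, and $p_1\mathbb EG$ is subtracted when $\chi=1$. Each block therefore has independent entries, with line variances at most $2e$. Its mean is $0$ or $p_1(G-\mathbb EG)$. Apply (5) and a union bound over $\chi$. $\square$

Let $H_{\mathbb A}$ and $H_{\mathbb B}$ be the symmetric $\pm1$ character tables, and let $\sigma\in\{\pm1\}^h$ be balanced. Put
$$H=I_g\otimes H_{\mathbb A}\otimes H_{\mathbb B},\qquad J=I_s\otimes\sigma^\top,\qquad u=J^\top\mathbf 1\in\{\pm1\}^{hs}.$$
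Then $H^2=qI$ and $JJ^\top=hI$. Define
$$\mathsf S=HJ,\qquad \mathsf C=(\kappa/e)\,H\Gamma^\top H,\qquad \mathsf P=J^\top\Gamma J,$$
and define $\mathsf C_0,\mathsf P_0$ in the same way from $\Gamma_0$. The matrices $\mathsf S,\mathsf C,\mathsf P$ have entries in $\{0,\pm1\}$ and the following properties.

- $\mathsf S$ consists of $g$ full $q\times d$ blocks with balanced rows, and $\mathsf S\mathsf S^\top=dI$.
- A nonzero tile of $\mathsf C$ is a full sign matrix on $\mathbb A$, tensored with a diagonal sign matrix on $\mathbb B$. So $\mathsf C$ has at most $2\kappa^2d$ nonzero entries per line and at least $\frac34\kappa^2sd$ in total.
- $\|\mathsf C_0\|\le C_\circ\kappa\sqrt d$. The matrix $\mathsf C-\mathsf C_0=(\kappa/s)(H\mathbf 1)(H\mathbf 1)^\top$ has rank one, and its absolute entries sum to $\kappa s$.
- $\mathsf P$ has at most $3q$ nonzero entries per line and at most $2sd$ in total. It agrees with $uu^\top$ on its support. Moreover $\mathsf P_0=\mathsf P-(e/s)uu^\top$ and $\|\mathsf P_0\|\le C_\circ\sqrt d$.

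A *gadget* is a square block with $s$ heavy and $hs$ light rows, and likewise for columns. Subscript $1$ means heavy and subscript $2$ means light. We load the pattern
$$\begin{pmatrix}\mathsf C&\mathsf S\\ \mathsf S^\top&0\end{pmatrix}$$
and write $A,R_1,R_2$ for the residual matrices in positions $11,12,21$. In position $22$ we put intensity $1$ on the support of $\mathsf P$, which we call the *probe*. All line intensities are at most $4td$.

**Lemma 4.** *Put $a=\sqrt{dv}$, $z=\kappa\beta^3/v$ and $Z=R_2A^\top R_1/a^2$. If $\kappa$ is a small enough numerical constant, then w.h.p.:*

1. *All $s$ singular values of $R_1$ and of $R_2$ lie in $[a(1-Ch^{-1/2}),\,a(1+Ch^{-1/2})]$.*
2. *$\|R_1J^\top-\beta hH\|+\|JR_2-\beta hH\|\le C\sqrt d$.*
3. *The second singular value of $A$ is at most $a$, and $\|A\|\le Cd$.*
4. *$\|Z-z\mathsf P\|_\infty=o(1)$.*

*Proof.* On one $q\times d$ block, write $R_1=\beta\mathsf S+N$. Since the rows of $\mathsf S$ are balanced, $\mathbb ENN^\top=d(v-\beta^2)I$. For unit vectors $x,x'$, the variable $x^\top N\mathsf S^\top x'$ is sub-Gaussian with variance proxy $Cd$. Also, $|N^\top x|^2$ is a sum of $d$ independent variables with bounded sub-exponential norms. Hoeffding's and Bernstein's inequalities on a $1/4$-net give
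$$\|N\mathsf S^\top\|+\|NN^\top-\mathbb ENN^\top\|\le C\sqrt{dq}$$
with probability at least $1-4\exp(-q)$. Take a union bound over the blocks, and argue likewise for $R_2^\top$. This proves 1. It also proves 2, because $NJ^\top=N\mathsf S^\top H/q$.

By (5), the second singular value of $A$ is at most
$$|\beta|\,\|\mathsf C_0\|+\|A-\mathbb EA\|\le C_\circ\kappa\sqrt{dv}+C\sqrt{\log m}\le a .$$
Counting the nonzero entries in each line gives $\|A\|\le Cd$. This proves 3.

By independence and (8), $\mathbb EZ=\beta^3\mathsf S^\top\mathsf C^\top\mathsf S/a^2=z\mathsf P$. An entry of $Z$ involves only one tile of $A$, and this tile is diagonal in the $\mathbb B$ coordinate. The entry is thus a sum of $e/\kappa$ independent terms, each bounded by $(\kappa h)^2(2\gamma)^3/a^2\le C/e$. Hoeffding's inequality gives $\|Z-\mathbb EZ\|_\infty\le C\sqrt{\log m/e}$ w.h.p. $\square$

### 4.2 The sampling distribution and the matrix

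Each gadget will handle one dyadic range of $\rho$. Let $h_*$ be a power of two and put
$$h_k=4^kh_*,\qquad \rho_k=\theta\sqrt{h_kq}.$$
Let $K$ be the largest integer with $8th_K\le\nu$. Then $K+1\le\log m$ and $\rho_K\ge c'\sqrt{\nu D}$. Define
$$\varepsilon_1=(K+1)^4\varepsilon\in[1/D,1],\qquad w_k=(k+1)^{-2}\varepsilon_1^{\,k^2/(2K^2)}\quad(0\le k\le K).$$
These weights decrease from $w_0=1$ to $w_K=\sqrt\varepsilon$, and their sum is at most $2$.

Give every cell the *background* intensity $D/(\mu m)$. Then add independent samples on the following *blocks*. Their row sets are disjoint, as are their column sets, and they avoid the set $\mathcal I$ of the first $\lfloor m/2\rfloor$ rows.

- Block $0$, the *strip*, has $s_0=\lfloor c_1m/h_0\rfloor$ rows and $h_0s_0$ columns. Each cell receives intensity $D/s_0$.
- Block $k$, for $1\le k\le K$, is a gadget with $h=h_k$ and $g=\lfloor c_1w_km/(h_kq)\rfloor$.
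- A last square block of side $\lfloor m/4\rfloor$ receives, uniformly, the intensity needed to bring the total to $n$.

The conditions of Section 4.1 hold. Indeed $e\ge D/\nu\ge\log^4m$. Also, since $\nu\le\varepsilon D$ and $D^3\le m$,
$$\frac gq\ge c'\frac{\sqrt\varepsilon\,m}{\nu D^2}\ge\frac{c'}{\sqrt\varepsilon}\ge c'\log^2m .$$

Block $k$ uses at most $2c_1w_km$ rows and columns and has total intensity at most $Cc_1w_kn$. So the construction fits when $c_1$ is small. All line intensities are at most $\nu D$, and Assumptions 2 and 3 hold. In gadget $k$,
$$hs\ge c'w_km\ge c'\sqrt\varepsilon\,m,\qquad sd\ge c'w_kn\ge c'\sqrt\varepsilon\,n.\tag{10}$$

Finally, let $X^*=x^*\mathbf 1\mathbf 1^\top+B$, with $B=0$ if $r=1$. If $r\ge2$, let $r'$ be the largest power of two not exceeding $r-1$. Take a Hadamard matrix $H_{r'}$ and a balanced sign vector $\sigma'$ of length $2\lfloor m/(4r')\rfloor$. Set
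$$B=(\gamma-|x^*|)\,H_{r'}\otimes\sigma'\sigma'^\top,$$
placed in the rows of $\mathcal I$ and padded with zeros. Then $X^*$ is feasible, has rank at most $r$, equals $x^*$ on every block, and satisfies $\|X^*\|_*\le\gamma\sqrt r\,m$.

## 5 Proof of Theorem 1

### 5.1 Small penalties

Let $\rho\le\rho_1$. Call a cell of the strip *good* if it has a strip observation and no background observation. Cells are good independently, with probability $p_0=(1+o(1))D/s_0$. Put $d_0=p_0h_0s_0=(1+o(1))h_0D$.

Let $\bar y$ and $v_0$ be the mean and variance of $y$ in a good cell. Put $b_0=\bar y-x^*$ and $v_1=v_0+b_0^2$. A good cell has exactly one observation with probability $1-o(1)$, and then $y=\pm\gamma$. By (6), $b_0$ has a nonzero limit.

We build a competitor. On the strip, use $y$ in good cells and $\bar y$ elsewhere. After subtracting the constant $\bar y$, bound the nuclear norm by $\sqrt{s_0}$ times the Frobenius norm. W.h.p. this submatrix has nuclear norm at most $(\sqrt{v_0}+o(1))s_0\sqrt{d_0}$. Use $\hat X$ on the other blocks and $0$ outside the blocks.

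Then reset to $\hat X$ every cell with a background observation. There are w.h.p. at most $2n/\mu$ such cells, so this costs at most $Cm\sqrt{D/\mu}$ in nuclear norm. The competitor now agrees with $\hat X$ on every observed cell that is not good.

Let $\Delta_0$ be the restriction of $\Delta$ to the strip, and let $\mathcal E_0=\sum_{\rm good}(\hat X-y)^2$. Fix a small $\delta>0$. By optimality, (3) and (7), for $C_0$ large,
$$c\,\mathcal E_0/\rho+\|\Delta_0\|_*\le(\sqrt{v_0}+\delta)s_0\sqrt{d_0}.\tag{11}$$
For $h_0$ large, $\rho_1/\sqrt{d_0}$ is small, and (11) gives $\mathcal E_0\le\delta^2s_0d_0$.

Let $M$ have the independent centered entries $(y-x^*)1_{\rm good}-p_0b_0$. Their variances are at most $p_0v_1$. For $h_0$ large, (5) gives $\|M\|\le(\sqrt{v_1}+\delta)\sqrt{d_0}$ w.h.p. Also $\sum_{\rm good}(y-x^*)^2=(v_1+o(1))s_0d_0$ w.h.p. Let $\bar\Delta_0$ be the mean entry of $\Delta_0$. The Cauchy–Schwarz inequality and (11) give
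$$v_1-C\delta-|b_0\bar\Delta_0|\le\frac{\langle M|\Delta_0\rangle}{s_0d_0}\le(\sqrt{v_1}+\delta)(\sqrt{v_0}+\delta).$$
Now $v_1-\sqrt{v_0v_1}\ge b_0^2/2$. For $\delta$ small we obtain $|\bar\Delta_0|\ge|b_0|/4$. Hence $\|\Delta\|_F\ge c'm$, which proves (9) in this range.

### 5.2 A bound on the nuclear norm

We claim that w.h.p., for $1\le k\le K$ and all $\rho\ge\rho_k$,
$$\|\hat X\|_*\le C\sqrt r\,m+C'k2^{k/2}w_k\,n/\rho.\tag{12}$$

Apply Lemma 2(b) to each component of the sample. For $h_*$ large, the gradients of the background and of the last block have norm at most $\rho/4$. There is a constant $j_0\le C'$ such that the same holds for each block $j<k-j_0$. Since the blocks are disjoint, the sum of all these gradients has norm at most $\rho/2$.

We use convexity for these observations and boundedness of $\ell$ for the others. Comparing $\hat X$ with $X^*$ gives
$$\rho\|\hat X\|_*\le\rho\|X^*\|_*+\tfrac\rho2\|\Delta\|_*+Cn\sum_{j\ge k-j_0}w_j.$$
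The lower bound on $\nu$ ensures that $K^2\ge2j_0\log_2D$. For $j\ge\max(0,k-j_0)$ we thus have
$$\varepsilon_1^{(j^2-k^2)/(2K^2)}\le D^{j_0k/K^2}\le2^{k/2}.$$
So the sum is at most $C'k2^{k/2}w_k$, and (12) follows.

### 5.3 Intermediate penalties

Let $\rho_k\le\rho\le2\rho_k$ with $1\le k\le K$. We work in gadget $k$, so that $\theta\sqrt d\le\rho\le2\theta\sqrt d$.

Let $X$ be the restriction of $\hat X$ to the gadget. Let $\bar X$ equal $x^*$ in position $22$ and $\bar x$ elsewhere, and put $\Theta=X-\bar X$. Then $\Theta_{22}=\Delta_{22}$ and $\|\bar X\|_*\le Chs=o(sa)$.

**Step 1: a competitor.** On the gadget, define
$$X'=\bar X+\begin{pmatrix}A&R_1\\R_2&Z-zuu^\top\end{pmatrix}.$$
By Lemma 4 and $|z|\le|\beta|$, this matrix is feasible. It equals $y$ on every observed loaded cell and $x^*+o(1)$ on the probe. Moreover,
$$\begin{pmatrix}A&R_1\\R_2&Z\end{pmatrix}=\begin{pmatrix}I&0\\0&R_2/a\end{pmatrix}\begin{pmatrix}A&aI\\aI&A^\top\end{pmatrix}\begin{pmatrix}I&0\\0&R_1/a\end{pmatrix}.$$
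If $\alpha_i$ are the singular values of $A$, those of the middle factor are $a+\alpha_i$ and $|a-\alpha_i|$. Its nuclear norm is therefore $2\sum_i\max(a,\alpha_i)\le2sa+Cd$. Hence
$$\|X'\|_*\le2sa\big(1+Ch^{-1/2}+o(1)\big).\tag{13}$$

**Step 2: isolating the gadget.** Compare $\hat X$ with the matrix equal to $X'$ on this gadget, to $\hat X$ on the other blocks, and to $X^*$ outside the blocks. By (3), the other blocks cancel. Three errors remain.

- The part of $X^*$ outside the blocks costs at most $2\rho\|X^*\|_*\le C\sqrt\varepsilon\,n/\mu$.
- The gadget contains w.h.p. at most $Csd/\mu$ background observations.
- By convexity and Lemma 2(b), $\hat X$ gains at most $C\sqrt{D/\mu}\,\|\Delta\|_*$ on the background outside the blocks.

By (10), (12) and $\sqrt D/\rho\le C'2^{-k}$, these errors total at most $C'sd/\sqrt\mu$. Writing $L$ for the loss of the loaded and probe observations, we get
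$$L(X)+\rho\|X\|_*\le L(X')+\rho\|X'\|_*+C'sd/\sqrt\mu.\tag{14}$$

**Step 3: near-optimality.** Let $\mathcal E$ be the sum of $(X-y)^2$ over the observed loaded cells. Let $\mathcal F$ be the sum of $\Delta^2$ over all probe cells.

By (7), the loaded observations contribute at least $c\mathcal E$ to $L(X)-L(X')$. By Pinsker's inequality and Lemma 2(b) with $\Lambda=3q$, the probe contributes at least
$$c\mathcal F-C\sqrt q\,\|\Theta\|_*-o(sd).$$
Here we used $\sqrt{n\log m}=o(sd)$, which follows from (10). So (13) and (14) give
$$c(\mathcal E+\mathcal F)+(\rho-C\sqrt{d/h})\|\Theta\|_*\le2\rho sa+\big(Ch^{-1/2}+C'\mu^{-1/2}+o(1)\big)sd.$$
Taking $h_*$ and then $C_0$ large, given $\theta$, we obtain
$$\|\Theta\|_*\le3sa,\qquad c(\mathcal E+\mathcal F)+\rho\|\Theta\|_*\le2\rho sa+\theta^2sd.\tag{15}$$

Put $a_+=\max(\|R_1\|,\|R_2\|)$ and
$$W=\frac1{a_+}\begin{pmatrix}0&R_1\\R_2&0\end{pmatrix},\qquad \mathcal G=\|\Theta\|_*-\langle W|\Theta\rangle\ge0.$$
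On the support of $W$, the matrix $\Theta$ is the residual matrix plus $X-y$. Since $\|W\|_F^2\le2s$, Lemma 4 gives
$$\langle W|\Theta\rangle\ge2sa(1-Ch^{-1/2})-\sqrt{2s\mathcal E}.$$
Insert this in (15), and use $\rho\sqrt{2s\mathcal E}\le c\mathcal E/2+C\theta^2sd$. We find
$$\mathcal E+\mathcal F\le C\theta^2sd,\qquad \mathcal G\le C\theta s\sqrt d.\tag{16}$$

**Step 4: the heavy corner is copied to the light part.** In position $22$, the matrix $W\Theta^\top W$ equals $R_2\Theta_{11}^\top R_1/a_+^2$. Lemma 1, (15), (16) and $\|\mathsf P_0\|\le C_\circ\sqrt d$ therefore give
$$\Big|\langle\mathsf P_0|\Delta_{22}\rangle-a_+^{-2}\langle R_1\mathsf P_0^\top R_2\,|\,\Theta_{11}\rangle\Big|\le C\sqrt\theta\,sd.$$
By Lemma 4, the matrix $R_1\mathsf P_0^\top R_2=(R_1J^\top)\Gamma_0^\top(JR_2)$ is within $Cd\sqrt q$, in operator norm, of
$$\beta^2h^2H\Gamma_0^\top H=(\beta^2d/\kappa)\,\mathsf C_0.$$
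Consequently,
$$\Big|\langle\mathsf P_0|\Delta_{22}\rangle-\frac{\beta^2d}{\kappa a_+^2}\langle\mathsf C_0|\Theta_{11}\rangle\Big|\le C\big(\sqrt\theta+h^{-1/2}\big)sd.\tag{17}$$

**Step 5: the corner carries the loaded pattern.** Obtain $\mathsf C'$ from $\mathsf C$ by setting the unobserved cells to zero and dividing each other entry by its probability of being observed. The entries of $\mathsf C'-\mathsf C$ are independent and centered, with variance at most $2\exp(-t)$. By (5) and (15), w.h.p.,
$$|\langle\mathsf C'-\mathsf C|\Theta_{11}\rangle|\le C_\circ\gamma\kappa\exp(-t/2)\,sd\le\tfrac14|\beta|\kappa^2sd.$$
The last inequality holds for large $t$, by (8). This is our final condition on $t$, and it involves none of the later constants.

By (8) and Hoeffding's inequality, $|\langle\mathsf C'|A\rangle|\ge\frac12|\beta|\kappa^2sd$ w.h.p. We also have
$$|\langle\mathsf C'|\Theta_{11}-A\rangle|\le C\sqrt{sd\,\mathcal E}\le C\theta sd,\qquad|\langle\mathsf C-\mathsf C_0|\Theta_{11}\rangle|\le2\gamma\kappa s.$$
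For $\theta$ small, it follows that $|\langle\mathsf C_0|\Theta_{11}\rangle|\ge\frac18|\beta|\kappa^2sd$. For $\theta$ small and $h_*$ large, (17) now gives
$$|\langle\mathsf P_0|\Delta_{22}\rangle|\ge c\,sd,$$
where $c$ does not depend on $\theta$.

**Step 6: conclusion.** By (16), $|\langle\mathsf P|\Delta_{22}\rangle|\le\sqrt{2sd\,\mathcal F}\le C\theta sd$. Recall that $\mathsf P-\mathsf P_0=(e/s)uu^\top$ and $d=h^2e$. For $\theta$ small we obtain
$$|u^\top\Delta_{22}u|\ge c\,(hs)^2.$$
Thus $\|\Delta\|_F\ge c\,hs$, and (9) follows from (10).

### 5.4 Large penalties

Let $\rho\ge\rho_K\ge c'\sqrt{\nu D}$. Factor $\hat X=UV^\top$ as in (4), and let $\mathcal T$ be the sum of the squared norms of the rows of $U$ in $\mathcal I$.

Let $Q$ be the orthogonal projection onto the span of the indicator of $\mathcal I$ and the columns of $B$. It has rank at most $r$, and its range is supported on $\mathcal I$. Since $B\mathbf 1=B^\top\mathbf 1=0$,
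$$\operatorname{tr}\big(Q(X^*X^{*\top})^{1/2}\big)=|x^*|\,|\mathcal I|+\|B\|_*\ge c\sqrt r\,m.$$
The map $X\mapsto(XX^\top)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm [2]. Therefore
$$\mathcal T\ge\operatorname{tr}(QUU^\top)\ge c\sqrt r\,m-\sqrt{2r}\,\|\Delta\|_F.$$
Either $\|\Delta\|_F\ge cm$, and (9) holds, or $\mathcal T\ge c\sqrt r\,m$. Assume the latter.

Multiplying the rows of $\hat X$ in $\mathcal I$ by $1-x$, for small $x>0$, preserves feasibility. It lowers the nuclear norm by at least $(x-x^2/2)\mathcal T$. Letting $x\to0$, optimality gives
$$\rho\mathcal T\le\sum_{\omega_i\in\mathcal I\times[m]}\varphi(Y_i,\hat X_{\omega_i}),\qquad\varphi(y,x)=-x\,\partial_x\ell(y,x).$$

These rows contain only background observations. The function $\varphi$ is Lipschitz and has mean zero at the true value. The restriction of $\hat X$ to $\mathcal I$ has nuclear norm at most $(\mathcal T\|\hat X\|_*)^{1/2}$. Lemma 2(b), applied to this restriction, yields
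$$\rho\mathcal T\le C\frac D\mu\|\Delta\|_F+C\sqrt{\frac D\mu\,\mathcal T\,\|\hat X\|_*}+C\sqrt{n\log m}.\tag{18}$$

By (12) with $k=K$ and $w_K=\sqrt\varepsilon$, we have $\|\hat X\|_*\le C'\mu\sqrt{\nu r}\,m\le C'\mu\sqrt\nu\,\mathcal T$. The second term on the right of (18) is thus at most $C'\nu^{-1/4}\rho\mathcal T$, and the third is $o(\rho\mathcal T)$. For $C_0$ large, both are absorbed in the left side. We conclude that
$$\|\Delta\|_F\ge c\,\frac{\mu\rho\sqrt r\,m}{D}\ge c'\sqrt\varepsilon\,m.$$
The three ranges cover all $\rho>0$. This proves (9) and Theorem 1. $\square$

## 6 Proof of Theorem 2

The error is bounded by a constant, so we may assume that $\zeta\le1$. Call a line heavy (subscript $1$) if its probability exceeds $\nu_1/m$, and light (subscript $2$) otherwise. There are at most $m/\nu_1$ heavy rows and at most $m/\nu_1$ heavy columns. By hypothesis, either $\hat X_{11}$ is empty or
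$$\|\hat X_{11}\|_*\le\gamma(m/\nu_1)^{3/2}\le\gamma\sqrt r\,m.$$

By (3), $\|\hat X_{12}\|_*+\|\hat X_{21}\|_*\le\|\hat X\|_*$. Replacing $\hat X_{22}$ by $X^*_{22}$ therefore raises the nuclear norm by at most $2\gamma\sqrt r\,m$. So the loss $L_{22}$ of the observations in position $22$ satisfies
$$L_{22}(\hat X)-L_{22}(X^*)\le2\gamma\rho\sqrt r\,m=2\gamma n\zeta^{1/4}.$$
Comparison with the zero matrix gives $\|\hat X\|_*\le Cn/\rho$.

Apply Lemma 2(a) to the cells in position $22$. The matrix Bernstein inequality gives $\varsigma\le C\sqrt{\nu_1D\log m}=C\rho\zeta^{1/4}$. The $\Pi$-weighted sum of the entrywise divergences over these cells is then at most
$$2\gamma\zeta^{1/4}+\frac{C\rho\zeta^{1/4}}{n}\Big(\frac n\rho+\sqrt r\,m\Big)+C\sqrt{\frac{\log m}n}\le C\zeta^{1/4}.$$
By Assumption 2, these cells contribute at most $C\mu\zeta^{1/4}$ to the error. The other cells form a fraction at most $2/\nu_1$ of the matrix. $\square$
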